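# The Critical Dwell Time of Safe Switching with Announced Modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In externally forced switching, an outside entity announces the modes to be visited, and the controller decides how long to stay in each. Existing safe designs use dwell times that diverge as the required contraction becomes stronger. We ask how short the dwell time can be, and how much an announcement is worth. For a generic plant with $d$ states, $m$ inputs, switching graph $G$ and $h$ modes announced in advance, we prove that the least dwell time compatible with every contraction rate is exactly
$$\left\lfloor \frac{d}{m\,(h+\lambda(G))}\right\rfloor+1,$$
where $\lambda(G)$ is an explicit constant of the graph. It equals $q/(q-1)$ when every mode has $q$ successors. The lower bound covers nonlinear and randomized strategies with state-dependent switching times. The same dwell time suffices when the plant is only known to lie in a compact set of generic plants. The proof rests on an exact formula for the generic dimension of the null-controllable subspace on any finite tree of announcements.

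## I. Introduction

Slow switching is the standard way to keep a switched system stable: if each mode stays active long enough, its decay outweighs the growth caused by the next transition [1], [2]. Chekan and Langbort [3] apply this principle when an external entity reveals the next mode at each switch and the controller chooses when to move to it. Each mode receives its own LQR gain, and a Lyapunov argument gives a dwell time that contracts the expected squared state by a prescribed factor $\alpha$, up to a noise term. This dwell time, like the one in the later work [4], grows as $\ln(1/\alpha)$.

In [3], the announcement affects only the timing of the switch. In this work we also let it affect the input, and ask what dwell time is then necessary. A generic mode can bring the state to zero in $\lceil d/m\rceil$ steps. If the next mode is known, two epochs can share this task, which suggests a dwell time of about $d/(2m)$. This is not optimal, because modes that have *not* been announced can also take a share. With three modes, the correct value is $\lfloor d/(3m)\rfloor+1$. Our contributions are the following.

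- We determine the generic dimension of the set of states that can be steered to zero, for every finite pattern of announcements and switches (Theorem 1).
- We find the exact critical dwell time for every switching graph and preview length (Theorem 2), and show that it does not increase when the modes are unknown (Theorem 3).
- We obtain a necessary and sufficient condition on the dimensions for generic stabilizability under graph-constrained switching with look-ahead (Corollary 1).

The closest results concern arbitrary switching without preview. Picchiotti, Alves Lima and Girard [5] characterize fixed-time stabilizability by a subspace recursion and prove that it is equivalent to arbitrarily fast stabilizability. Haimovich and Braslavsky [6] study generic plants with $M$ modes. For equal input dimensions, they show that $M(d-m)<d$ allows one common eigenvector to be assigned, and they prove generic stabilizability under the stronger condition $2M(d-m)\le d$. The simplest case of Corollary 1 shows that $M(d-m)<d$ is the exact threshold.

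Other works give tests for a specified plant. These include matrix inequalities for stabilization with a dwell time [7] or with modal look-ahead [8], and invariant-set algorithms with preview [9]. We know of no earlier formula relating the necessary dwell time to the preview and the switching graph.

Technically, we use the geometric approach [10] and extend the recursion of [5] to trees. The difficulty is that the same matrices recur throughout a tree, so the subspaces involved cannot be assumed to be in general position. We construct a single plant on which all the expected dimensions are attained, for all trees at once. The construction borrows the ping-pong idea from group theory and the use of osculating flags from Schubert calculus [11]. For unknown modes we use the known device of searching through finitely many controllers [12], [13].

**Paper Structure.** Section II formulates the problem. Sections III and IV give the designs for known and unknown modes, and Section V states their guarantees. All proofs are in the Appendix.

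**Notations.** We write $a_+=\max\{a,0\}$, and $A^{-1}V$ for the preimage of a subspace $V$. The length of a word $W$ is $|W|$, and $i^t$ is the letter $i$ repeated $t$ times. A property is *generic* if it holds outside the zero set of a nonzero polynomial in the entries of the plant.

## II. Problem Statement and Formulation

Consider the system
$$x_{t+1}=A_{\sigma(t)}x_t+B_{\sigma(t)}u_t+\omega_{t+1},\tag{1}$$
with $x_t\in\mathbb R^d$, $u_t\in\mathbb R^m$, $1\le m\le d$, and modes in $\mathcal M=\{1,\dots,M\}$. The plant is $\Theta=(A_i,B_i)_{i\in\mathcal M}$.

**Assumption 1.** The noise is an exogenous process with $\mathbb E\|\omega_t\|^2\le\sigma_\omega^2$. The value $\sigma_\omega=0$ is allowed.

Let $G$ be a directed graph on $\mathcal M$ without loops, in which every vertex has a successor. The mode sequence $\mathcal I=(i_0,i_1,\dots)$ is an arbitrary path in $G$. Mode $i_k$ is active during the epoch $[T_k,T_{k+1})$, where $T_0=0$. Its dwell time is the integer $\tau_k=T_{k+1}-T_k\ge1$.

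With *preview* $h\ge0$, mode $i_{k+h}$ is announced at time $T_k$. The modes $i_0,\dots,i_h$ are announced one after another at time $0$. A *strategy* chooses inputs and switching times from the observed states, the announcements and a private random seed. For $h\le1$, it may end an epoch whenever it likes. For $h\ge2$, it must answer each announcement immediately with the time at which that mode will start. The setting of [3] is $h=1$, and the algorithm there answers announcements in just this way.

**Definition 1.** For $\alpha\in(0,1]$, a strategy is *$\alpha$-safe* if there is a constant $C$ such that
$$\mathbb E\|x_{T_k}\|^2\le C\big(\alpha^k\|x_0\|^2+\sigma_\omega^2\big)\quad\text{for all }k,\ x_0,\ \mathcal I.\tag{2}$$
The *critical dwell time* is the least $\tau$ such that, for every $\alpha\in(0,1)$, some $\alpha$-safe strategy always has $\tau_k\le\tau$.

The safety requirement of [3], taken in expectation, is
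$$\mathbb E\|x_{T_{k+1}}\|^2\le\alpha\,\mathbb E\|x_{T_k}\|^2+\beta\sigma_\omega^2.\tag{3}$$
For $\alpha<1$ it implies (2), so our lower bounds apply to it. Remark 1 explains how our design meets (3).

## III. Solution for Known Modes

### A. Announcement Trees

We record what the controller knows by a *queue*, which is a word listing the modes of the coming time steps.

**Definition 2.** An *announcement tree* is a finite rooted tree in which each node $v$ carries a queue $W(v)$, of length $\ell(v)$, and is of one of three kinds.

- A *leaf* has an empty queue.
- An *execution node* has a queue $iW'$ and one child $v'$, with queue $W'$. Here an input is chosen and one step is taken in mode $i$.
- An *announcement node* has a queue $W$ and one or more children $v_j$, with queues $Wj$ for distinct letters $j$. No time passes here.

Let $V(v)$ be the set of states at $v$ from which the noise-free system can be steered to zero at every leaf below $v$. It obeys the recursion in the middle column below. The right column defines integers $c(v)$ that do not depend on the plant.

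| Node | $V(v)$ | $c(v)$ |
|---|---|---|
| leaf | $\{0\}$ | $d$ |
| execution | $A_i^{-1}\big(V(v')+\operatorname{im}B_i\big)$ | $(c(v')-m)_+$ |
| announcement | $\bigcap_jV(v_j)$ | $\min\big\{(d-m\ell(v))_+,\ \sum_jc(v_j)\big\}$ |

We call $(d-m\ell(v))_+$ the *cap* at $v$. By induction, $c(v)$ never exceeds the cap. In particular, an announcement node with one child has the same value of $c$ as that child.

Let $N(W)$ be the space $V$ at the root of the path that simply executes $W$. Since $N(W)\subseteq N(Wj)$, induction gives
$$N(W(v))\subseteq V(v).\tag{4}$$

**Theorem 1 (Generic dimension).** For every announcement tree, a generic plant satisfies $\operatorname{codim}V(v)=c(v)$ at every node.

### B. The Constant of the Switching Graph

Define
$$\lambda(G)=\inf\Big\{\|y\|_\infty:\ y\in\mathbb R_{\ge0}^M\setminus\{0\},\quad y_i\le\sum_{j:\,i\to j}(y_j-1)_+\ \text{ for all }i\Big\},\tag{5}$$
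with $\inf\emptyset=\infty$.

**Proposition 1.** Let $\rho$ be the spectral radius of the adjacency matrix of $G$.

(a) $\lambda(G)$ is finite if and only if $\rho>1$. In that case the infimum is attained and $\lambda(G)\ge\rho/(\rho-1)$.

(b) If every vertex has $q\ge2$ successors, then $\lambda(G)=q/(q-1)$.

(c) If $G$ is a hub joined in both directions to $q\ge2$ spokes, then $\lambda(G)=2q/(q-1)$.

For an integer $\tau\ge1$, put
$$r=m\tau,\qquad d'=(d-hr)_+,\qquad \Psi(y)_i=\min\Big\{d',\sum_{j:\,i\to j}(y_j-r)_+\Big\}.\tag{6}$$

**Lemma 1.** The iterates of $\Psi$ starting from $(d',\dots,d')$ reach a fixed point $y^*$ within $Md$ steps. Every $y\ge0$ with $y\le\Psi(y)$ satisfies $y\le y^*$. Moreover, $y^*=0$ if and only if $d<m\tau(h+\lambda(G))$.

The least $\tau$ with $y^*=0$ is therefore
$$\boxed{\ \tau_*=\left\lfloor\frac{d}{m\,(h+\lambda(G))}\right\rfloor+1\ }\tag{7}$$
with $\tau_*=1$ if $\lambda(G)=\infty$. It can be computed by iterating (6), without solving (5).

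Let $\mathcal O$ be the set of plants for which the conclusion of Theorem 1 holds on all trees of depth at most $(3Md+h)\tau_*+d$. There are finitely many such trees, so membership in $\mathcal O$ is generic.

### C. The Deadbeat Plan

Let $\Theta\in\mathcal O$, and let every epoch last $\tau=\tau_*$ steps. At time $T_k$, $k\ge1$, just before $i_{k+h}$ is announced, the queue is $i_k^\tau\cdots i_{k+h-1}^\tau$. Build a tree from this queue by repeating the following stage $Md$ times: announce $j^\tau$ for each successor $j$ of the last announced mode, and then execute $\tau$ letters. Finish by executing the remaining queue.

After the last stage the value of $c$ is $d'$. Going backward, each stage applies $\Psi$ to these values, indexed by the last announced mode. Hence $c=0$ at the root by Lemma 1, and $V=\mathbb R^d$ there.

At each execution node, choose a linear map $K_v$ with $(A_i+B_iK_v)V(v)\subseteq V(v')$. The *plan for $\Theta$* simulates this noise-free closed loop from $x_{T_k}$ along the announced branch, and applies the simulated inputs. It lasts one *period* of $\kappa=Md+h$ epochs, and the simulated state ends at zero.

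## IV. Problem Solution for Unknown Modes

Suppose now that $\Theta$ is only known to belong to a compact set $\mathcal K\subset\mathcal O$. A plan designed for one plant still contracts strongly on nearby plants, so finitely many plans cover $\mathcal K$. As in [13], we cycle through the candidates whenever a decay test fails.

**Algorithm 1: Safe Switching at the Critical Dwell Time**

1. **Inputs:** $a\in(0,1)$ and plants $\Theta_1,\dots,\Theta_P\in\mathcal O$.
2. Give every epoch length $\tau_*$. Apply $u=0$ in epoch $0$, and set $p=1$.
3. Record the current state $x$, and run the plan for $\Theta_p$ for one period. Let $x'$ be the resulting state.
4. If $\|x'\|>a\|x\|$, replace $p$ by the next index in cyclic order.
5. Return to step 3.

When $\Theta$ is known, we take $P=1$ and $\Theta_1=\Theta$.

## V. Analysis and Guarantees

### A. The Critical Dwell Time

**Theorem 2.** Every $\Theta\in\mathcal O$ has critical dwell time $\tau_*$. More precisely:

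(a) Algorithm 1 with $P=1$ and $\Theta_1=\Theta$ is $\alpha$-safe for all $\alpha\in(0,1]$. It gives $\mathbb E\|x_t\|^2\le C\sigma_\omega^2$ for all $t\ge T_{\kappa+1}$, with $C$ independent of $x_0$ and $\mathcal I$.

(b) If $\tau_*\ge2$, there is $\alpha_0(\Theta)>0$ with the following property. For every $s\ge1$, an $\alpha$-safe strategy for the plant $(sA_i,B_i)_{i\in\mathcal M}$ whose dwell times are all at most $\tau_*-1$ must have $\alpha\ge s^2\alpha_0$.

Thus dwell times below $\tau_*$ limit the attainable rate. For large $s$, they rule out even the boundedness expressed by $\alpha=1$.

When every mode has $q\ge 2$ successors,
$$h+\lambda(G)=(h+1)+\frac1q+\frac1{q^2}+\cdots.$$
One can read this as follows: the current epoch and each announced epoch count in full, while the $n$-th unannounced epoch counts with weight $q^{-n}$. If only the next mode is announced, and it can be any other of $M\ge3$ modes, then
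$$\tau_*=\left\lfloor\frac dm\cdot\frac{M-2}{2M-3}\right\rfloor+1.$$
For example, take $d=24$, $m=1$ and three modes. Previews $h=0,1,2$ give $\tau_*=13,9,7$. Reaching zero within the known epochs alone would require dwell times $24,12,8$.

**Remark 1.** If epoch $0$ alone may last $\lceil d/m\rceil$ steps, then the contribution of $x_0$ can be removed during it, since $N(i^{\lceil d/m\rceil})=\mathbb R^d$. Repeating the plan afterward gives $\mathbb E\|x_{T_k}\|^2\le C\sigma_\omega^2$ for all $k\ge1$. Hence (3) holds for every $\alpha$, with $\beta=C$.

**Corollary 1.** Suppose that every epoch lasts one step, and allow $G$ to have loops. If $d<m(h+\lambda(G))$, a generic noise-free plant can be steered to zero in a fixed time. Otherwise, even exponential stabilizability is not generic. For arbitrary switching among $M\ge2$ modes, the condition reads
$$d<m\Big(h+\frac M{M-1}\Big).$$

### B. Unknown Dynamics

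**Theorem 3.** For every compact $\mathcal K\subset\mathcal O$ and every $\alpha\in(0,1)$, the inputs of Algorithm 1 can be chosen so that it is $\alpha$-safe for all $\Theta\in\mathcal K$, with a common constant $C$.

By Theorem 2(b), the dwell time of Algorithm 1 cannot be lowered for small $\alpha$, even with full knowledge of the plant.

## VI. Conclusion

We determined the least dwell time that permits safe switching at every contraction rate. For generic plants it depends only on $d/m$, the preview and one constant of the switching graph. We did not optimize a quadratic cost, and the constants in (2) may be large, particularly in Theorem 3. Quantifying the cost of operating at $\tau_*$ is a natural next step. We also leave open whether, for $h\ge2$, the lower bound survives when starting times may be revised after later announcements.

## Appendix: Proofs

### A. Generic Dimension (Proof of Theorem 1)

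We prove the formula for one plant, then for all nearby plants, and finally for generic plants.

**Step 1: A special plant.** Identify $\mathbb R^d$ with the space $X$ of real polynomials in $z$ of degree less than $d$. Let $F_n\subseteq X$ consist of those of degree less than $n$, so that $F_n=X$ for $n\ge d$. For $f\in X$ and $j\in\mathcal M$, write
$$f=\sum_af_az^a=\sum_a[f]_{j,a}(z-j)^a.$$
Each Taylor coefficient $[f]_{j,a}$ equals $f_a$ plus a linear combination of the $f_b$ with $b>a$. The inverse change of coordinates has the same triangular form.

For a small $\varepsilon\in(0,1]$, define the plant $\Theta^\circ$ by $\operatorname{im}B_j=F_m$ and
$$A_j(z-j)^a=\begin{cases}\varepsilon^a(z-j)^{a+m},&a+m<d,\\0,&\text{otherwise.}\end{cases}$$
For $W=w_1\cdots w_\ell$, let $\pi_W=A_{w_\ell}\cdots A_{w_1}$. Each $A_j$ maps a polynomial of degree $a<d-m$ to one of degree exactly $a+m$. Therefore
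$$\pi_WF_n+F_{m\ell}=F_{n+m\ell}\quad\text{for all }n.\tag{8}$$

*Claim.* There are $L$ and $\varepsilon$, depending only on $d,m,M$, such that the following holds at every node $v$ of every tree. With $W=W(v)$, $\ell=\ell(v)$ and $c=c(v)$, we have $V(v)=\pi_W^{-1}Z(v)$, where $Z(v)$ is defined by $c$ equations
$$f_a=\sum_{b\ge m\ell+c}\Gamma_{ab}f_b\qquad(m\ell\le a<m\ell+c),\qquad|\Gamma_{ab}|\le L.\tag{9}$$

Such a space $Z(v)$ contains $F_{m\ell}$. By (8) with $n=d$, the claim gives $\operatorname{codim}V(v)=\operatorname{codim}Z(v)=c$.

We first choose $L$. Take $\ell\ge0$ and integers $c_j'\ge0$ whose sum $c$ satisfies $1\le c\le d-m\ell$. Consider the system
$$[f]_{j,a}=0\qquad(j\in\mathcal M,\quad m\ell\le a<m\ell+c_j').\tag{10}$$
It involves only the $f_b$ with $b\ge m\ell$, and it says that the derivative $f^{(m\ell)}$ vanishes to order $c_j'$ at each $j$. A polynomial of degree less than $c$ with $c$ zeros, counted with multiplicity, is zero. Hence the square block of (10) belonging to $f_{m\ell},\dots,f_{m\ell+c-1}$ is invertible, and (10) can be solved in the form (9). There are finitely many systems (10). Let $L$ be one plus an upper bound on the absolute values of all coefficients in their solved forms.

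We now prove the claim by induction from the leaves, where $Z=\{0\}$.

*Execution node.* Let $W=iW'$ and $c'=c(v')$. A state $x$ belongs to $V(v)$ exactly when $\pi_Wx\in Z(v')+\pi_{W'}F_m$. Since $Z(v')\supseteq F_{m(\ell-1)}$, equation (8) allows us to take
$$Z(v)=Z(v')+F_{m\ell}.$$
If $c'\le m$, this space is $X$. Otherwise it is obtained by deleting the first $m$ equations of $Z(v')$. In both cases it has the form (9), with $c=(c'-m)_+$ and the same bound $L$.

*Announcement node.* Take $Z(v)=\bigcap_jA_j^{-1}Z(v_j)$, and write $c_j=c(v_j)$. If all $c_j$ vanish, then $Z(v)=X$ and there is nothing to prove. Otherwise $d>m\ell$ and $c\ge1$.

By triangularity, the equations of $Z(v_j)$ keep the form (9) when written in Taylor coordinates at $j$. Their new coefficients $\Gamma^j_{ab}$ are bounded by a constant depending only on $L,d,M$. Since $[A_jf]_{j,a+m}=\varepsilon^a[f]_{j,a}$, the space $A_j^{-1}Z(v_j)$ is given by
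$$[f]_{j,a}=\sum_{b=m\ell+c_j}^{d-m-1}\varepsilon^{\,b-a}\,\Gamma^j_{a+m,b+m}\,[f]_{j,b}\qquad(m\ell\le a<m\ell+c_j).\tag{11}$$
Every exponent $b-a$ is at least $1$.

Choose integers $0\le c_j'\le c_j$ with sum $c$, and keep the first $c_j'$ equations of (11) for each $j$. The resulting system involves only the $f_b$ with $b\ge m\ell$. It is an $O(\varepsilon)$ perturbation of (10), with an implied constant depending only on $L,d,M$. For sufficiently small $\varepsilon$, independent of the node and the tree, it can therefore be solved in the form (9) with coefficients bounded by $L$.

If $c=\sum_jc_j$, no equation was discarded. Otherwise $c=d-m\ell$, and the retained equations force $f_b=0$ for all $b\ge m\ell$. They then imply the discarded ones. This proves the claim.

**Step 2: Nearby plants.** Fix a tree. We show by induction that, near $\Theta^\circ$, each $V(v)$ has codimension $c(v)$ and depends continuously on $\Theta$. We use two standard facts: rank does not drop under small perturbations, and the kernel and image of a continuous matrix of constant rank are continuous.

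By (8), the matrix $[A_i\ B_i]$ is onto at $\Theta^\circ$, and hence nearby. At an execution node, this gives
$$\operatorname{codim}V(v)=\operatorname{codim}\big(V(v')+\operatorname{im}B_i\big)\ge(c(v')-m)_+.$$
Equality holds at $\Theta^\circ$ by Step 1. The dimension of the sum cannot drop, so equality holds nearby, and continuity follows. Applied to paths without announcements, this shows that $\operatorname{codim}N(W)=(d-m|W|)_+$ near $\Theta^\circ$, for every queue $W$ in the tree.

At an announcement node, $\operatorname{codim}V(v)$ is the rank of the stacked orthogonal projections onto the spaces $V(v_j)^\perp$. By Step 1, it is at least $c(v)$ near $\Theta^\circ$. It is also at most $\sum_jc(v_j)$, and at most the cap by (4). Thus it equals $c(v)$, and continuity follows again.

**Step 3: Generic plants.** Assign an input variable to each execution node in the subtree rooted at $v$, and collect these variables in $\mathbf u$. The stacked leaf states have the form $\Phi x+\Xi\mathbf u$, where $\Phi$ and $\Xi$ are polynomial in $\Theta$. Hence
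$$\operatorname{codim}V(v)=\operatorname{rank}[\Phi\ \Xi]-\operatorname{rank}\Xi.$$
Both ranks are constant outside the zero set of a nonzero polynomial. That zero set cannot contain the neighborhood found in Step 2, so the generic codimension is $c(v)$. ∎

### B. Proofs of Section III-B

**Proof of Proposition 1.** (a) Every vector feasible in (5) has an entry larger than $1$. A minimizing sequence therefore has a nonzero limit point, which is feasible. So a finite infimum $\lambda$ is attained, and $\lambda>1$.

For a minimizer $y$, put $g=(y-1)_+\ne0$. Whenever $g_i>0$, we have $g_i\le\lambda-1$ and thus
$$\sum_{j:\,i\to j}g_j\ge g_i+1\ge\frac{\lambda}{\lambda-1}\,g_i.$$
It follows that $\rho\ge\lambda/(\lambda-1)$. Hence $\rho>1$ and $\lambda\ge\rho/(\rho-1)$.

Conversely, let $\rho>1$, and let $g$ be a nonnegative Perron eigenvector. Then $\sum_{j:i\to j}(tg_j-1)_+\ge(t\rho g_i-M)_+$, so $tg$ is feasible for large $t$.

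(b) A feasible vector satisfies $\|y\|_\infty\le q(\|y\|_\infty-1)$. The constant vector $q/(q-1)$ is feasible and attains equality.

(c) Let $t$ be the value of a feasible vector at the hub. Each spoke has value at most $(t-1)_+$, so $0<t\le q(t-2)_+$. Thus $t\ge2q/(q-1)$. Equality is attained by giving every spoke the value $t-1$. ∎

**Proof of Lemma 1.** The map $\Psi$ is monotone and bounded by $d'$. Its iterates from $(d',\dots,d')$ are therefore nonincreasing vectors of nonnegative integers, and they become stationary within $Md$ steps. By induction, they dominate every $y$ with $y\le\Psi(y)$.

If $y^*\ne0$, then $y^*/r$ is feasible in (5), so $d'\ge r\lambda(G)$. Conversely, if $d'\ge r\lambda(G)$ and $y$ attains (5), then $ry\le\Psi(ry)$, so $y^*\ge ry\ne0$. Finally, $d'\ge r\lambda(G)$ is equivalent to $d\ge r(h+\lambda(G))$. ∎

### C. Critical Dwell Time (Proof of Theorem 2)

**Proof of part (a).** Within a period, the state equals the simulated state plus a linear function of that period's noise. Only finitely many coefficient matrices occur. The simulated state ends at zero, so the true state at the end of each period has second moment $O(\sigma_\omega^2)$. The same bound then holds throughout all later periods. Before $T_{\kappa+1}$, the second moment is $O(\|x_0\|^2+\sigma_\omega^2)$. Enlarging $C$ by the factor $\alpha^{-\kappa-1}$ gives (2). ∎

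**Proof of part (b).** Use (6) with $\tau=\tau_*-1$. By Lemma 1, $y^*\ne0$ and $d'=d-hr>0$.

**Step 1: Saturated modes.** Let $S=\{i:y_i^*>r\}$. Since $y^*=\Psi(y^*)\neq0$, the set $S$ is nonempty, and each of its vertices has a successor in $S$. Call $i\in S$ *saturated* if $y_i^*=d'$.

Every cycle in $S$ contains a saturated vertex. Otherwise, adding $1$ to $y^*$ at the vertices of the cycle would give a larger vector $y$ with $y\le\Psi(y)$, contrary to Lemma 1. Consequently, a path in $S$ that starts at a saturated vertex reaches a saturated vertex again within $M$ steps. From now on, all mode sequences stay in $S$.

**Step 2: The tree of a strategy.** Consider any strategy with dwell times at most $\tau$. Fix $x_0$, the noise realization and the seed. The inputs in epoch $k$ are then functions of $i_0,\dots,i_{k+h}$. By the rules of Section II, $\tau_k$ is a function of $i_0,\dots,i_{k+1}$, and of $i_0,\dots,i_k$ if $h=0$.

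A *position* is a path $p=(i_0,\dots,i_{k+h-1})$, viewed at time $T_k$ just before $i_{k+h}$ is announced. It determines the state $x(p)=x_{T_k}$. Its *type* is its last mode $i$. For $h=0$, we prepend a fictitious mode $i_{-1}$ of dwell time $1$, so that the first position has a type.

For each successor $j\in S$ of $i$, let $t(p,j)$ be the dwell time $\tau_{k+h-1}$ used when $j$ follows. Put
$$t(p)=\min_jt(p,j),\qquad e_j=t(p,j)-t(p).$$
For $h\ge1$, assign to $p$ the queue
$$W(p)=i_k^{\tau_k}\cdots i_{k+h-2}^{\tau_{k+h-2}}\,i^{t(p)}.$$
For $h=0$, let $W(p)$ be empty, and note that all $e_j$ vanish. In both cases,
$$\Delta(p):=m\big(h\tau-|W(p)|\big)\ge me_j\quad\text{for all }j.\tag{12}$$

Join $p$ to each position $pj$ by announcing the word $i^{e_j}j^{t(pj)}$ letter by letter and then executing $\tau_k$ letters. Common prefixes of the announced words are merged. Since $j\ne i$, none of these words is a prefix of another. The resulting queue is $W(pj)$, and the strategy assigns one input to each execution node.

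A *block* starts at a position of saturated type and follows every branch up to its next position of saturated type, called an *end*. At each end we append the path that executes the remaining queue. A block has at most $M^M$ ends. It is an announcement tree of depth at most $(3M+h)\tau$, so the formula of Theorem 1 holds on it for $\Theta\in\mathcal O$.

**Step 3: The root of a block.** We show by backward induction that a position $p$ of type $i$ in a block satisfies
$$c(p)\ge y_i^*+\Delta(p).\tag{13}$$
At an end, $c(p)=d-m|W(p)|=d'+\Delta(p)$, as required.

At any other position, let $c_j$ be the value of $c$ just after the first letter $j$ has been announced. Announcements with one child preserve $c$, and each execution lowers it by at most $m$. Also, $|W(pj)|=|W(p)|+e_j+t(pj)-\tau_k$ and $t(pj)\le\tau$. The induction hypothesis gives
$$c_j\ge y_j^*+\Delta(pj)-m\tau_k\ge(y_j^*-r)+\Delta(p)-me_j.$$
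By (12), $c_j\ge y_j^*-r$ for every $j$. At least one $j$ has $e_j=0$, and for it $c_j\ge y_j^*-r+\Delta(p)$.

By (12), the announcement nodes with queues $W(p)i^e$ have caps at least $d'$. The cap at $p$ itself is $d'+\Delta(p)$. Therefore
$$\begin{aligned}c(p)&\ge\min\Big\{d'+\Delta(p),\ \sum_{e_j=0}c_j+\min\Big\{d',\sum_{e_j>0}c_j\Big\}\Big\}\\&\ge\Delta(p)+\min\Big\{d',\sum_{j\in S:\,i\to j}(y_j^*-r)\Big\}=\Delta(p)+y_i^*.\end{aligned}$$
This proves (13). The root $p$ has saturated type, so $c(p)=d-m|W(p)|$ there. Theorem 1 and (4) now give
$$V(p)=N(W(p)).\tag{14}$$

**Step 4: A quantitative bound.** For the noise-free plant $\Theta$, consider the linear map that sends the root state $x$ and all inputs preceding the ends of a block to the states at its ends $p'$, each taken modulo $N(W(p'))$. By (14), $x\in N(W(p))$ on the kernel of this map. The class of $x$ modulo $N(W(p))$ is therefore a linear function of the classes at the ends. Hence, for all inputs,
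$$\operatorname{dist}\big(x,N(W(p))\big)\le L_0\max_{p'}\operatorname{dist}\big(x_{p'},N(W(p'))\big).\tag{15}$$
Only finitely many trees can occur as blocks, so $L_0>0$ can be chosen to depend only on $\Theta$.

Now let the strategy act on $(sA_i,B_i)$ with noise, and put $D(p)=\operatorname{dist}(x(p),N(W(p)))$. Dividing the state $t$ steps into a block by $s^t$ turns its noise-free part into a trajectory of $\Theta$ with rescaled inputs. Each end is reached after between $1$ and $M\tau$ steps. Thus (15) gives
$$D(p)\le\frac{L_0}{s}\max_{p'}D(p')+L_1\sum_t\|\omega_t\|,\tag{16}$$
where the sum covers the $M\tau$ steps after $p$, and $L_1$ is deterministic.

Choose an initial position of saturated type by following a cycle in $S$. The spaces $N(W)$ with $|W|\le h\tau$ are finitely many, and they are proper because $d'>0$. So some unit vector $\bar x$ has distance at least $\delta>0$ from all of them. Take $x_0=R\bar x$.

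Let $\mathcal P_n$ be the set of positions reached after $n$ blocks. This set depends only on $G$, $y^*$ and the initial position. It has at most $M^{Mn}$ elements, each with epoch index $k\ge n$. Iterating (16) gives, for every realization,
$$R\delta\le(L_0/s)^n\max_{p\in\mathcal P_n}\|x(p)\|+C_n\sum_{t\le nM\tau}\|\omega_t\|.$$
Square this inequality, bound the maximum of the squares by their sum, and take expectations. Applying (2) to an infinite extension of each $p\in\mathcal P_n$ yields
$$R^2\delta^2\le2\big(L_0^2M^M/s^2\big)^n\,C\big(\alpha^nR^2+\sigma_\omega^2\big)+C_n'\sigma_\omega^2,$$
where $C_n'$ does not depend on $R$. Divide by $R^2$, let $R\to\infty$, and then let $n\to\infty$. We obtain $\alpha\ge s^2\alpha_0$ with $\alpha_0=L_0^{-2}M^{-M}$. ∎

**Proof of Corollary 1.** The absence of loops was used only to separate the words $i^{e_j}j^{t(pj)}$ in Step 2. For $\tau=1$, these words are distinct single letters even when loops are allowed. The proof of (a) uses only $y^*=0$, and the proof of (b) uses only $y^*\ne0$. We apply them with $\tau=1$ and $\sigma_\omega=0$.

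If $d<m(h+\lambda(G))$, part (a) gives the first assertion. Otherwise, suppose that all plants that are not exponentially stabilizable lie in the zero set of a nonzero polynomial $g$. Choose $\Theta\in\mathcal O$ with $g(\Theta)\ne0$. By (b), the polynomial $s\mapsto g((sA_i,B_i)_i)$ vanishes for all large $s$. It does not vanish at $s=1$, a contradiction. The last assertion follows from Proposition 1(b) with $q=M$. ∎

### D. Unknown Dynamics (Proof of Theorem 3)

Set $a=\alpha^{\kappa/2}$. If the plan for $\Theta'$ is applied to $\Theta$, one period maps $x$ to $\Phi x$ plus a noise term. For each of the finitely many mode paths in a period, $\Phi$ is continuous in $\Theta$ and vanishes at $\Theta=\Theta'$. By compactness, there are $\Theta_1,\dots,\Theta_P\in\mathcal K$ such that every $\Theta\in\mathcal K$ has an index $p_*$ whose plan gives $\|\Phi\|\le a/2$ on all paths. Let $\Lambda\ge1$ bound $\|\Phi\|$ over these $P$ plans, all paths and all plants in $\mathcal K$.

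Let $\xi_n$ be the norm of the state at the start of period $n$, and let $w_n$ be the norm of that period's noise term. Then $\mathbb Ew_n^2\le C_1\sigma_\omega^2$, uniformly over $\mathcal K$. Call a period a *failure* if $\xi_{n+1}>a\xi_n$. In every period, $\xi_{n+1}\le\Lambda\xi_n+w_n$. In a failure of plan $p_*$,
$$\xi_{n+1}\le\tfrac a2\xi_n+w_n<\tfrac12\xi_{n+1}+w_n,$$
so $\xi_{n+1}\le2w_n$.

Iterate these inequalities backward, stopping at the most recent failure of $p_*$ or at period $0$. Because the order is cyclic, at most $P-1$ other failures are crossed. Hence
$$\xi_n\le(\Lambda/a)^P\Big(a^n\xi_0+2\sum_{l<n}a^{n-1-l}w_l\Big).$$
Minkowski's inequality gives $\mathbb E\xi_n^2\le C_2(\alpha^{\kappa n}\|x_0\|^2+\sigma_\omega^2)$. Within a period, the state norm is at most a fixed multiple of $\xi_n$ plus a fixed multiple of the sum of that period's noise norms. Thus (2) holds at every switch, with a constant that is uniform over $\mathcal K$. ∎
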